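# On the Exact MAP Estimate of Deep Gaussian Processes: Fractional Sample Exponents, Neural Tangent Kernel, and Predictive Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

A Deep Gaussian Process (DGP) with squared exponential kernels is a wide trigonometric network with bottlenecks, and its maximum a posteriori (MAP) estimate minimizes a nonconvex weight decay objective. We determine the global minimizers for $N=D^\gamma$ noisy observations on the sphere in dimension $D\to\infty$. Suppose the target contains a product of $p$ latent features, each of degree $j$. Kernel regression learns this component when $\gamma>jp$, and we show that the exact predictive mean learns it when $\gamma>j$. The MAP estimate of depth $L$, with a sufficiently large fixed bottleneck, learns it above the threshold $\gamma=jpL/(1+p(L-1))$ and misses it below. No fixed bottleneck width does better. The learning curve is therefore an explicit staircase whose steps occur at fractional exponents and accumulate. With a bottleneck of width one, the MAP estimate collapses at every depth to neural tangent kernel regression. With two layers, it stays away from the predictive mean at every non-integer $\gamma>1$.

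## 1 Introduction

Deep Gaussian Processes (Damianou and Lawrence, 2013) compose random functions in order to learn features that a fixed kernel cannot. Their predictive distribution has no closed form, so it is hard to tell whether they succeed. Lu and Shafto (2022) approached this through the translation of a DGP into a bottlenecked trigonometric network (Cutajar et al., 2017). In that representation the MAP estimate is a network trained with weight decay, and a neural tangent kernel (NTK) can be derived. They expected NTK regression to correspond to the MAP estimate, and the MAP estimate to reveal the predictive mean. Their MAP experiments showed little benefit from stacking two GPs.

We compute all three predictors in high dimension, with $N=D^\gamma$ observations. The latent function of a DGP splits into random polynomial features of degrees $j=1,2,\dots$, and the target is a sum of Hermite products of these features. A product of $p$ features of degree $j$ is learned when $\gamma$ exceeds the following threshold.

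| NTK regression | MAP, width one | MAP, depth $L$, wider bottleneck | Predictive mean |
|---|---|---|---|
| $jp$ | $jp$ | $\dfrac{jpL}{1+p(L-1)}$ | $j$ |

The first entry is known (Ghorbani et al., 2021), and the others are proved here. The third is the harmonic mean of the kernel and Bayesian exponents, with weights $1/L$ and $1-1/L$. It comes from a competition between two costs. Memorizing the data costs squared norm $N^{1/L}$, while computing the product costs about $D^{jp/(1+p(L-1))}$.

There are four contributions. (i) MAP: Theorem 1 identifies the limit of every global minimizer, including products of mixed degrees, and gives a matching obstruction for every fixed width. (ii) NTK: Theorem 2 proves the expected agreement between MAP and NTK regression at width one. By Theorem 1 it fails for wider bottlenecks. (iii) Predictive mean: Theorem 3 gives its limit, and Corollary 1 determines the depth at which a trained network reproduces it. Two layers never suffice. (iv) Learning curves: for data from a two-layer DGP, all the limiting errors have closed forms.

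Sec. 2 sets up the model. Sec. 3 computes the cost of interpolation, and Sec. 4 shows what cannot be expressed at that cost. Secs. 5–7 prove the three theorems, and Sec. 8 evaluates the learning curves. Related work is discussed in Sec. 9, and Sec. 10 concludes.

## 2 Background

### 2.1 Deep Gaussian process and its MAP objective

Let $k(z,z')=e^{-|z-z'|^2/2}$, and let $\|\cdot\|_{\mathcal H}$ be its reproducing kernel Hilbert space (RKHS) norm. Squared norms of vector-valued functions are summed over coordinates. An infinitely wide sine/cosine layer computes
$$z\mapsto\int[w^c(\omega)\cos\omega\cdot z+w^s(\omega)\sin\omega\cdot z]\,\mathcal N(d\omega|0,I),$$
and the least squared $L^2$ norm of weights representing a function is its squared RKHS norm.

A network of depth $L\ge2$ and bottleneck width $H$ is a tuple $F=(f_1,\dots,f_L)$ of RKHS maps $\mathbb R^D\to\mathbb R^H\to\dots\to\mathbb R^H\to\mathbb R$. We write $G=f_L\circ\dots\circ f_2$ and $f=G\circ f_1$. The MAP objective of Lu and Shafto (2022) becomes, in the wide limit,
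$$\mathcal L(F)=\sum_{i=1}^N[y_i-f(x_i)]^2+\lambda\,\mathcal C(F),\qquad \mathcal C(F)=\sum_{l=1}^L\|f_l\|_{\mathcal H}^2 .$$
The Bayesian choice of $\lambda$ is the noise variance, but any fixed $\lambda>0$ is allowed. Throughout, $\hat F$ is any network with $\mathcal L(\hat F)\le\inf\mathcal L+1$, and $\hat f$ is its function. All results hold uniformly over such networks.

By the reproducing property, an RKHS map $\phi$ is bounded by $\|\phi\|_{\mathcal H}$ and is $\|\phi\|_{\mathcal H}$-Lipschitz. It also satisfies $|\partial^\beta\phi|\le C_\beta\|\phi\|_{\mathcal H}$. The functions $z^\beta e^{-|z|^2/2}/\sqrt{\beta!}$ form an orthonormal basis of the RKHS.

### 2.2 The kernel on the sphere

The inputs $x_i$ are independent with the uniform law $\nu$ on the unit sphere of $\mathbb R^D$. We write $\|\cdot\|_s$ for the $L^s(\nu)$ norm, $\langle\cdot,\cdot\rangle$ for the $L^2(\nu)$ inner product, and $\|\phi\|_N^2=N^{-1}\sum_i\phi(x_i)^2$. Fix a non-integer $\gamma>0$ and put
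$$N=\lfloor D^\gamma\rfloor,\quad \kappa=\lfloor\gamma\rfloor,\quad \mu=\gamma/L,\quad \theta=\gamma-\mu,\quad M=D^\mu .$$
Thus $M^{L-1}=D^\theta$ and $M^L\sim N$. Only $D$ and $N$ grow.

Let $P_j$ project onto the spherical harmonics of degree $j$. Their dimension $d_j$ is nondecreasing in $j$, and $d_j\sim D^j/j!$. The kernel of $P_j$ is $d_jQ_j(x\cdot x')$, where $Q_j(1)=1$ and the coefficients of $Q_j(t)-t^j$ are $O(1/D)$. On the sphere,
$$k(x,x')=e^{x\cdot x'-1}=\sum_j\pi_{j,D}Q_j(x\cdot x'),\qquad \pi_{j,D}\to\pi_j=e^{-1}/j!\quad\text{in }\ell^1 .$$
We identify a function on the sphere with its extension of least norm, so that
$$\|u\|_{\mathcal H}^2=\sum_j\frac{d_j}{\pi_{j,D}}\|P_ju\|_2^2. \tag{1}$$

Let $K_>$ be the Gram matrix of $k_>=\sum_{j>\kappa}\pi_{j,D}Q_j$, and let $\tau=\sum_{j>\kappa}\pi_j$. Ghorbani et al. (2021, Proposition 3) show that $\mathbb E\|(Q_j(x_i\cdot x_{i'}))_{i,i'}-I\|_{\rm op}\to0$ for fixed $j$ if $N\le D^{j-\delta}$ with $\delta>0$. For $j\ge2\kappa+3$, the expected squared Frobenius norm of this difference is at most $N^2/d_{2\kappa+3}\to0$. Hence
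$$\|K_>-\tau I\|_{\rm op}\to0\quad\text{in probability}. \tag{2}$$

We use two forms of hypercontractivity. A polynomial of degree at most $m$ on the sphere satisfies $\|u\|_s\le C_{m,s}\|u\|_2$, uniformly in $D$ (Beckner, 1992). A polynomial $X$ of degree at most $p$ in Gaussian variables satisfies $(\mathbb E|X|^q)^{1/q}\le q^{p/2}(\mathbb EX^2)^{1/2}$ for $q\ge2$ (O'Donnell, 2014).

### 2.3 The data and their Hermite expansion

The observations are $y_i=f_*(x_i)+\varepsilon_i$, with independent $\mathcal N(0,\sigma^2)$ noise and $\sigma>0$. The target is $f_*=g\circ h$. Here $h$ has $r$ independent $\mathcal{GP}(0,k)$ coordinates, and $g:\mathbb R^r\to\mathbb R$ is a fixed continuous function of at most polynomial growth. This covers almost every draw from a DGP of any depth, with $g$ the composition of the later layers.

Write $h=\sum_{j\ge0}\sqrt{\pi_{j,D}}\,Z_j$. The coordinates $Z_{j,a}$, $a\le r$, are independent Gaussian fields with covariance $Q_j(x\cdot x')$. We condition on the constant vector $Z_0$ until Sec. 7.

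For a finitely supported multi-index $\alpha=(\alpha_{j,a})_{j\ge1,\,a\le r}$, let $\mathrm{He}_\alpha(x)$ be the product of the normalized Hermite polynomials of degrees $\alpha_{j,a}$ in the variables $Z_{j,a}(x)$. Put $|\alpha_j|=\sum_a\alpha_{j,a}$ and $\deg\alpha=\sum_jj|\alpha_j|$. At each $x$ the $Z_{j,a}(x)$ are independent standard normals. There are therefore coefficients $c_\alpha$, independent of $D$, such that
$$g\Big(\sum_j\sqrt{\pi_j}\,Z_j(x)\Big)=\sum_\alpha c_\alpha\mathrm{He}_\alpha(x).$$
By continuity and polynomial growth of $g$, this function differs from $f_*$ by $o(1)$ in $L^2(\mathbb P\otimes\nu)$. For a set $\mathcal A$ of indices, put $f_{\mathcal A}=\sum_{\alpha\in\mathcal A}c_\alpha\mathrm{He}_\alpha$.

Limits, and the symbols $o(\cdot)$ and $O(\cdot)$ for random quantities, are meant in probability. Constants $c,C$ do not depend on $D$.

**Lemma 1.** *(i) $\langle\mathrm{He}_\alpha,\mathrm{He}_{\alpha'}\rangle\to\mathbf 1\{\alpha=\alpha'\}$. Consequently $\langle f_*,\mathrm{He}_\alpha\rangle\to c_\alpha$ and $\|f_*-f_{\mathcal A}\|_2^2\to\sum_{\alpha\notin\mathcal A}c_\alpha^2$.*

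*(ii) If $n=\deg\alpha$, then $\mathbb E\|\mathrm{He}_\alpha-P_n\mathrm{He}_\alpha\|_2^2=O(1/D)$. The second-moment kernel of $P_n\mathrm{He}_\alpha$ is $a_nQ_n(x\cdot x')$ with $a_n\le1$.*

*Proof.* (i) The inner product has mean $\mathbf 1\{\alpha=\alpha'\}$. The covariance of its integrand at $x$ and $x'$ is a polynomial without constant term in finitely many $Q_j(x\cdot x')$, $j\ge1$. These are bounded and tend to zero for independent $x,x'$, so the variance vanishes. The consequences follow by truncating the series, since a tail has expected squared norm equal to the sum of its $c_\alpha^2$.

(ii) We have $\mathbb E\,\mathrm{He}_\alpha(x)\mathrm{He}_\alpha(x')=\prod_jQ_j^{|\alpha_j|}=\sum_{i\le n}a_iQ_i$. Thus $P_i\mathrm{He}_\alpha$ has kernel $a_iQ_i$ and expected squared norm $a_i$. The $a_i$ sum to one, and comparing leading coefficients gives $a_n=1-O(1/D)$. ∎

The quantity that governs the MAP estimate is the weight
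$$w(\alpha)=\sum_{j\ge1}(j-\theta)_+\,|\alpha_j|. \tag{3}$$
If $w(\alpha)<\mu$, then $\alpha$ involves only degrees $j\le\kappa$.

Finally, let $T=\exp\sqrt{\log D}$, and let $[\phi]$ denote $\phi$ clipped to $[-T,T]$. With probability tending to one, $\max_i|y_i|$ is at most a power of $\log D$, and so is $\max_i|Z_j(x_i)|$ for fixed $j$. Both are then much smaller than $T$.

## 3 Interpolation with deep trigonometric networks

Call $\varphi$ a *competitor* in either of two cases:

* (A) $\varphi=P_{\le\kappa}f_*$, and $H\ge1$ is arbitrary.
* (B) $\varphi$ is a fixed finite combination of the $\mathrm{He}_\alpha$ with $w(\alpha)<\mu$, and $H\ge\kappa r+1$.

We show that a competitor can be computed at negligible cost, while one coordinate of the bottleneck memorizes the residuals.

### 3.1 Cost of interpolation

**Lemma 2.** *For a competitor $\varphi$, put $b=\big((\sigma^2+\|f_*-\varphi\|_2^2)/\tau\big)^{1/L}$. With probability tending to one, some network interpolates the data and has $\mathcal C(F)\le LMb\,(1+o(1))$.*

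*Proof.* Consider case (B), and write $\varphi(x)=\Phi((Z_{j,a}(x))_{1\le j\le\kappa,\,a\le r})$. Every monomial $\beta$ of the polynomial $\Phi$ has $w(\beta)<\mu$. Label the bottleneck coordinates $z_0$ and $z_{j,a}$, and set any others to zero. For a small $\eta\in(0,\mu/2)$, let
$$\Lambda=\sqrt{Mb},\qquad\Lambda_1=\sqrt M\,D^{-\eta},\qquad\delta_j=D^{-(L-1)\eta-(j-\theta)_+/2}.$$
With a function $s$ to be chosen, define the layers as follows.

* The first layer has coordinates $\Lambda^{-(L-1)}s(x)$ and $\delta_j\Lambda_1^{-(L-2)}Z_{j,a}(x)$.
* Each intermediate layer has coordinates $\Lambda z_0e^{-|z|^2/2}$ and $\Lambda_1z_{j,a}e^{-|z|^2/2}$.
* The last layer is $\{\Lambda z_0+\Phi((z_{j,a}/\delta_j))\}e^{-|z|^2/2}$.

By (1), $\|Z_{j,a}\|_{\mathcal H}^2=O(D^j)$, so the feature coordinates of the first layer cost $O(MD^{-2\eta})$. Each intermediate layer costs $\Lambda^2+o(M)$. In the last layer, monomial $\beta$ costs $O(D^{w(\beta)+2(L-1)\eta|\beta|})$. This is $o(M)$ for small $\eta$, so that layer also costs $\Lambda^2+o(M)$.

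Suppose $|s(x_i)|\le T$. At $x_i$, the inputs to layers $2,\dots,L$ then have length at most $D^{-c}$, so all Gaussian factors are $1+O(D^{-2c})$. The output is a continuous function of $s(x_i)$. It equals $s(x_i)+\varphi(x_i)+o(1)$, uniformly in $i$ and in $|s(x_i)|\le T$. By the intermediate value theorem, there are numbers $s_i=y_i-\varphi(x_i)+o(1)$ that make every output exactly $y_i$.

Let $s$ be the interpolant of the $s_i$ with least norm. The Gram matrix of $k$ dominates $K_>$. By (2) and the law of large numbers given $h$,
$$\|s\|_{\mathcal H}^2\le\frac{N(\sigma^2+\|f_*-\varphi\|_2^2)}{\tau}(1+o(1))=\Lambda^{2L}(1+o(1)).$$
The first layer therefore costs at most $\Lambda^2(1+o(1))$, as required.

In case (A), use only $z_0$ and take $\Phi=0$, so that $s_i=y_i+o(1)$. Let $s$ be $\varphi$ plus the least-norm interpolant of $s_i-\varphi(x_i)$. Since $\|\varphi\|_{\mathcal H}^2=O(D^\kappa)=o(N)$, the same bound holds. ∎

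By case (A), there is a constant $C_0$ such that, with probability tending to one,
$$\mathcal C(\hat F)\le C_0M,\qquad \|y-\hat f\|_N^2\le CM/N=o(1),\qquad\|\hat f\|_N\le C_0. \tag{4}$$
Let $\mathcal F=\{F:\mathcal C(F)\le C_0M\}$ and $R=\sqrt{C_0M}$. For $F\in\mathcal F$ define
$$f^\flat=G\circ P_{\le\kappa}f_1 .$$
Since $G$ is $R^{L-1}$-Lipschitz, (1) gives
$$\|f-f^\flat\|_2^2\le R^{2L}/d_{\kappa+1}\to0. \tag{5}$$
Thus $f$ and $f^\flat$ agree on test points, although they differ on the training set.

### 3.2 Generalization

**Lemma 3.** *Let $1/N\le t\le R$.*

*(i) The class $\{f^\flat:F\in\mathcal F\}$ has a $t$-cover in the supremum norm with log-cardinality at most $C(D^\kappa+D^\theta/t^2)\log D$.*

*(ii) On any $2N$ points, $\{f:F\in\mathcal F\}$ has a $t$-cover in the supremum norm with log-cardinality at most $C(N/t^2)\log D$.*

*Proof.* Let $\phi$ be scalar with $\|\phi\|_{\mathcal H}\le R$, and let $\mathcal Z$ be a finite set. If $|\phi(z)|>\epsilon$ for some $z\in\mathcal Z$, subtracting $\epsilon\,\mathrm{sign}(\phi(z))k(z,\cdot)$ lowers the squared norm by at least $\epsilon^2$. This can happen at most $R^2/\epsilon^2$ times. So the ball has an $\epsilon$-cover on $\mathcal Z$ of log-cardinality at most $(R^2/\epsilon^2)\log(2|\mathcal Z|+1)$. We cover each coordinate in this way, and move the centers into the ball at the price of a constant factor in $\epsilon$.

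Cover layer $l$ at scale $\epsilon_l=ct/R^{L-l}$. For $l\ge2$, take $\mathcal Z$ to be a grid of mesh $\epsilon_l/R$ in the ball of radius $R$ in $\mathbb R^H$. It has $D^{O(1)}$ points, and the Lipschitz bound extends the cover to that ball, which contains all inputs to the layer. These layers contribute $C(D^\theta/t^2)\log D$.

For the first layer in (ii), take $\mathcal Z$ to be the $2N$ points, which contributes $C(N/t^2)\log D$. In (i), use a volumetric cover in the norm $\|\cdot\|_{\mathcal H}$ of a ball of dimension $O(D^\kappa)$. Replacing the layers one at a time changes the output by at most $C\sum_lR^{L-l}\epsilon_l\le t$. ∎

The next lemma limits the large values that a network can hide between training points.

**Lemma 4.** *With probability tending to one, every $F\in\mathcal F$ with $\|f\|_N\le C_0$ satisfies $\|f\|_2\le C\log D$. In particular, $\|\hat f-[\hat f^\flat]\|_s\to0$ for $1\le s<2$.*

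*Proof.* Fix a dyadic $t\in[1,R]$, and let $\rho=A\log D/t^2$ for a large constant $A$. Suppose some such $f$ has $\nu(|f|>4t)\ge\rho$. With probability at least $1/2$, an independent second sample of size $N$ then has at least $\rho N/2$ points with $|f|>4t$. The training sample has at most $C_0^2N/t^2\le\rho N/8$ points with $|f|>t$.

Hence some element of the cover in Lemma 3(ii) exceeds $3t$ in absolute value on at least $\rho N/2$ new points and on at most $\rho N/8$ training points. Swap the two samples at random, pair by pair. By Hoeffding's inequality, this imbalance has probability at most $e^{-c\rho N}$ for a fixed element of the cover. For large $A$ we can take a union bound over the cover and over $t$.

So $\nu(|f|>4t)\le A\log D/t^2$ for all dyadic $t\in[1,R]$. Since $|f|\le R$, summing gives $\|f\|_2^2\le C\log^2D$. The last claim follows from (4), (5) and $\|\phi-[\phi]\|_s^s\le T^{s-2}\|\phi\|_2^2$. ∎

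**Lemma 5.** *For every competitor $\varphi$,*
$$\|f_*-[\hat f^\flat]\|_2^2\le\|f_*-\varphi\|_2^2+o(1).$$

*Proof.* Evaluation at the training points satisfies
$$\sum_i|P_{>\kappa}f_1(x_i)|^2\le\|K_>\|_{\rm op}\|f_1\|_{\mathcal H}^2. \tag{6}$$
Lemma 2 gives $\mathcal C(\hat F)\le LMb(1+o(1))$. By the Lipschitz bound, (2), (6) and the inequality of arithmetic and geometric means,
$$\|\hat f-\hat f^\flat\|_N^2\le\frac{\tau+o(1)}N\prod_{l=1}^L\|\hat f_l\|_{\mathcal H}^2\le\frac{\tau+o(1)}N\Big(\frac{\mathcal C(\hat F)}L\Big)^L\le\sigma^2+\|f_*-\varphi\|_2^2+o(1).$$
By (4), the last expression also bounds $\|y-\hat f^\flat\|_N^2$. Clipping is a contraction, so it bounds $\|[y]-[\hat f^\flat]\|_N^2$ as well.

The loss $([y]-[f^\flat(x)])^2$ is bounded by $4T^2$ and is $4T$-Lipschitz in the prediction. The cover of Lemma 3(i) at scale $T^{-2}$ has log-cardinality at most $N^{1-c}$, because $\kappa,\theta<\gamma$. Given $h$, Hoeffding's inequality shows that the empirical and population means of this loss differ by $o(1)$, uniformly on $\mathcal F$. The population mean of $(y-[y])^2$ is $o(1)$, and that of $(y-[f^\flat(x)])^2$ is $\sigma^2+\|f_*-[f^\flat]\|_2^2$. The claim follows. ∎

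## 4 Expressivity at the cost of interpolation

We now show that the construction in Lemma 2 cannot be improved. No network in $\mathcal F$ that is bounded on the data can express a component with $w(\alpha)>\mu$, even if it is chosen with full knowledge of the target.

A direct union bound over the first layer is too expensive, since that layer may use $D^\kappa$ coefficients. We take a union bound only over its part of degree at most $\theta$. The remaining part is replaced by a Gaussian process, inside a moment of order about $D^\theta$.

**Lemma 6.** *If $w(\alpha)>\mu$, then*
$$\sup\{|\langle f,\mathrm{He}_\alpha\rangle|:F\in\mathcal F,\ \|f\|_N\le C_0\}\to0 .$$

*Proof.* Factor $\mathrm{He}_\alpha=B\,\mathrm{He}_{\alpha'}$, where $B$ involves the degrees $j\le\theta$ and $\alpha'$ the degrees $j>\theta$. Put
$$p=\sum_j|\alpha'_j|,\qquad n=\deg\alpha',\qquad\Psi=P_n\mathrm{He}_{\alpha'} ,$$
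so that $w(\alpha)=n-p\theta$. By Lemma 1(ii) and hypercontractivity, $\|\mathrm{He}_\alpha-B\Psi\|_2=O(D^{-1/2})$. By Lemma 4 and (5), it suffices to prove that $\sup_{\mathcal F}|\langle f^\flat,B\Psi\rangle|\to0$.

*Step 1: reduction to two layers.* Induction on the layers with the chain rule gives
$$|\partial^\beta G|\le C_\beta M^{1/2+|\beta|(L-2)/2}. \tag{7}$$
So every derivative of $\tilde G(z)=G(M^{-(L-2)/2}z)$ is bounded by a constant times $\sqrt M$. Write
$$M^{(L-2)/2}P_{\le\kappa}f_1=u+v,$$
where $u$ has degrees at most $\theta$. The coordinates of $v$ lie in the space $\mathcal V$ of harmonics with degrees in $(\theta,\kappa]$, which may be $\{0\}$. Both $u$ and $v$ have squared RKHS norm at most $C_0D^\theta$.

Let $j_0=\lfloor\theta\rfloor+1>\theta$. By (1), $\|v\|_2^2\le CD^{\theta-j_0}$. Taylor's formula gives
$$f^\flat=\sum_{|\beta|<m_0}\frac{\partial^\beta\tilde G(u)}{\beta!}\,v^\beta+O\big(\sqrt M\,|v|^{m_0}\big).$$
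By hypercontractivity, the remainder tends to zero in $L^2(\nu)$ for a sufficiently large constant $m_0$.

*Step 2: discretizing $u$.* Fix a $D^{-\mu}$-net, in RKHS norm, of the possible functions $u$. Its log-cardinality is at most $CD^\theta\log D$. Each net element partitions the sphere into the preimages of a grid of cubes of side $D^{-\mu}$ in $\mathbb R^H$. The partition has at most $D^{C_1}$ nonempty cells, for a constant $C_1$. Let $\mathcal E$ be the family of all cells of all these partitions. It is deterministic, and $\log|\mathcal E|\le CD^\theta\log D$.

On the partition of the net element nearest to $u$,
$$\partial^\beta\tilde G(u)=\sqrt M\sum_Et_E\mathbf 1_E+O(D^{-\mu/2}),\qquad|t_E|\le C .$$
The error term contributes $o(1)$ to the inner product. Put $q=D^\theta\log^2D$. For $E\in\mathcal E$ and $0\le m<m_0$, define
$$X_{E,m}=\sup\big\{|\langle\mathbf 1_EB\,v_1\cdots v_m,\Psi\rangle|:\ v_1,\dots,v_m\in\mathcal V,\ \|v_i\|_{\mathcal H}^2\le q\big\}.$$
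It remains to bound $\sqrt M\sum_EX_{E,m}$ over each partition.

*Step 3: Gaussian replacement.* Let $\xi$ be a standard Gaussian vector of the Hilbert space $(\mathcal V,\|\cdot\|_{\mathcal H})$. A standard normal variable has $L^q$ norm at least $\sqrt q/2$. Hence every linear functional $\ell$ on $\mathcal V$ satisfies
$$|\ell(v)|^q\le2^q\,\mathbb E|\ell(\xi)|^q\qquad\text{whenever }\|v\|_{\mathcal H}^2\le q .$$
Apply this to one factor at a time. With independent copies $\xi_i$, also independent of $h$, we get
$$X_{E,m}^q\le2^{mq}\,\mathbb E_\xi\big|\langle\mathbf 1_EB\,\xi_1\cdots\xi_m,\Psi\rangle\big|^q. \tag{8}$$

Condition on $(Z_j)_{j\le\theta}$. This fixes $B$ and leaves the law of $\Psi$ unchanged. For fixed $\phi\in L^2(\nu)$, the variable $\langle\phi,\Psi\rangle$ is a polynomial of degree at most $p$ in Gaussian variables. By Lemma 1(ii), its second moment is at most $\|P_n\phi\|_2^2/d_n$. Therefore
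$$\big(\mathbb E_\Psi|\langle\phi,\Psi\rangle|^q\big)^{1/q}\le Cq^{p/2}D^{-n/2}\|P_n\phi\|_2. \tag{9}$$

Fix $\eta\in(0,1/2)$. Testing against harmonics of degree $n$, and using Hölder's inequality and hypercontractivity on the sphere, gives
$$\|P_n(\mathbf 1_EB\,\xi_1\cdots\xi_m)\|_2\le C_\eta\,\nu(E)^{1-\eta}\|B\|_2\prod_i\|\xi_i\|_2. \tag{10}$$
By (1), $\mathbb E\|\xi\|_2^2\le1$, and $\xi\mapsto\|\xi\|_2$ is $d_{j_0}^{-1/2}$-Lipschitz on $\mathcal V$. Gaussian concentration yields
$$(\mathbb E\|\xi\|_2^q)^{1/q}\le1+C\sqrt{q/d_{j_0}}\le C .$$
Combining this with (8)–(10), we obtain
$$(\mathbb E_\Psi X_{E,m}^q)^{1/q}\le C_\eta\,q^{p/2}D^{-n/2}\nu(E)^{1-\eta}\|B\|_2 .$$

*Step 4: summation.* By Markov's inequality, $X_{E,m}$ exceeds $e$ times this bound with probability at most $e^{-q}$. Since $\log|\mathcal E|=o(q)$, with probability tending to one this happens for no pair $(E,m)$. On each partition, $\sum_E\nu(E)^{1-\eta}\le D^{C_1\eta}$. Hence
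$$\sup_{\mathcal F}|\langle f^\flat,B\Psi\rangle|\le C_\eta\|B\|_2\,D^{(\mu+p\theta-n)/2+C_1\eta}\log^pD+o(1).$$
Here $\|B\|_2=O(1)$ and $\mu+p\theta-n=\mu-w(\alpha)<0$. Taking $\eta$ small completes the proof. ∎

## 5 The exact MAP estimate

Call $\gamma$ *regular* for depth $L$ if no $\alpha$ has $w(\alpha)=\mu$. The exceptions have the form $nL/(1+p(L-1))$ with integers $n,p$, so every irrational $\gamma$ is regular.

**Theorem 1.** *Fix $L\ge2$ and a non-integer $\gamma>0$.*

*(a) For every fixed width $H$, we have $\langle\hat f,\mathrm{He}_\alpha\rangle\to0$ whenever $w(\alpha)>\mu$, and*
$$\|\hat f-f_*\|_2^2\ge\sum_{w(\alpha)>\mu}c_\alpha^2-o(1).$$

*(b) Suppose $\gamma$ is regular and $H\ge\kappa r+1$. Let*
$$\mathcal A_L=\Big\{\alpha:\ \sum_j\Big(j-\frac{L-1}L\gamma\Big)_+|\alpha_j|<\frac\gamma L\Big\}.$$
*Then $\|\hat f-f_{\mathcal A_L}\|_s\to0$ for every $1\le s<2$, and $\|[\hat f]-f_{\mathcal A_L}\|_2\to0$. In particular,*
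$$\|[\hat f]-f_*\|_2^2\to\sum_{\alpha\notin\mathcal A_L}c_\alpha^2 .$$

*Proof.* (a) The first claim is Lemma 6 with (4). For the second, apply Bessel's inequality to $\hat f-f_*$ and finitely many of these $\mathrm{He}_\alpha$, which are asymptotically orthonormal by Lemma 1. Then enlarge the finite set.

(b) Let $\bar f=[\hat f^\flat]$. Given $\epsilon>0$, choose a finite index set $\mathcal I$ with $\sum_{\alpha\notin\mathcal I}c_\alpha^2<\epsilon^2$. Write
$$f_*=\varphi+\psi+\chi,\qquad\varphi=f_{\mathcal I\cap\mathcal A_L},\qquad\psi=f_{\mathcal I\setminus\mathcal A_L},$$
so that $\|\chi\|_2\le\epsilon+o(1)$. The function $\varphi$ is a competitor, and Lemma 5 gives
$$\|\varphi-\bar f\|_2^2+2\langle\psi+\chi,\varphi-\bar f\rangle\le o(1).$$

By regularity, every index in $\psi$ has weight greater than $\mu$. So $\langle\psi,\hat f\rangle\to0$ by (a). Since $\|\psi\|_4=O(1)$, Lemma 4 with $s=4/3$ gives $\langle\psi,\bar f\rangle\to0$. Also $\langle\psi,\varphi\rangle\to0$ by Lemma 1. It follows that $\|\varphi-\bar f\|_2\le2\epsilon+o(1)$.

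Letting $\epsilon\to0$ gives $\|\bar f-f_{\mathcal A_L}\|_2\to0$. The stated limits follow from (5), Lemma 4 and Lemma 1. ∎

For $p$ factors of degree $j$, membership in $\mathcal A_L$ reads $\gamma>jpL/(1+p(L-1))$. This is the threshold announced in the introduction.

**Remark 1.** Tuning $\lambda$ does not evade part (a). For any $\lambda>0$, even one depending on the data, an exact minimizer costs no more than the interpolant of Lemma 2. Comparison with the zero network gives $\|\hat f\|_N\le2\|y\|_N$. Lemma 6 therefore still applies.

**Remark 2.** The proof uses the target only through its Hermite expansion, its moments and the bound on $\max_i|y_i|$. It therefore covers the multi-index model $f_*=g(Z_1(x))$, for which $H\ge r+1$ suffices. Its Hermite component of degree $p$ is learned at $N=D^{pL/(1+p(L-1))}$. For two layers these sample sizes are $D,\ D^{4/3},\ D^{3/2},\ D^{8/5},\dots$, accumulating at $D^2$.

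## 6 Neural tangent kernel and the bottleneck of width one

For two layers and $H=1$, the kernels of Lu and Shafto (2022) are
$$k_{\rm DGP}=(3-2k)^{-1/2},\qquad k_{\rm NTK}=k_{\rm DGP}+k\,k_{\rm DGP}^3 .$$
On the sphere they, like $k$, are functions of $x\cdot x'$ with all Taylor coefficients positive. For such a kernel and a fixed ridge, kernel regression with $N=\lfloor D^\gamma\rfloor$ observations differs from $P_{\le\kappa}f_*$ by $o(1)$ in $L^2(\nu)$ (Ghorbani et al., 2021; Mei et al., 2022). By Lemma 1(ii), this limit retains exactly the indices with $\deg\alpha<\gamma$. Formally, it is the case $L=1$ of $\mathcal A_L$.

With $H=1$, the single coordinate has to memorize the noise. We show that this forces the outer layers to act linearly.

**Theorem 2.** *If $H=1$, then for every $L\ge2$ and every non-integer $\gamma>0$,*
$$\|\hat f-P_{\le\kappa}f_*\|_2\to0 .$$
*Thus the MAP estimate agrees asymptotically with regression using $k_{\rm NTK}$, $k_{\rm DGP}$ or the shallow kernel $k$.*

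*Proof.* All statements below hold with probability tending to one. For the network $\hat F$, put
$$s=M^{(L-1)/2}f_1,\qquad s^\flat=P_{\le\kappa}s,\qquad\Gamma(t)=G(M^{-(L-1)/2}t).$$
Then $\hat f=\Gamma\circ s$ and $\hat f^\flat=\Gamma\circ s^\flat$. By (6) and (7),
$$\|s-s^\flat\|_N\le C,\qquad|\Gamma'|\le C,\qquad|\Gamma''|\le CM^{-1/2}. \tag{11}$$

*Step 1: many data points lie near a steep part of $\Gamma$.* Because of the noise, the loss $\min(1,|y-f^\flat(x)|)$ has population mean bounded below by a positive constant. By Lemma 3(i) and Hoeffding's inequality, so does its empirical mean, uniformly on $\mathcal F$. Thus $|y_i-\hat f^\flat(x_i)|\ge c$ for a positive fraction of the indices.

By (4), (11) and Markov's inequality, a positive fraction of the indices satisfy in addition
$$|y_i-\hat f(x_i)|\le c/2,\qquad|y_i|\le C,\qquad|s(x_i)-s^\flat(x_i)|\le C .$$
For these indices, the mean value theorem and (11) place $s^\flat(x_i)$ within distance $C$ of the set
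$$\mathcal T=\{t:\ |\Gamma(t)|\le C',\ |\Gamma'(t)|\ge c'\},$$
for suitable constants $C',c'>0$.

*Step 2: $\mathcal T$ is covered by boundedly many intervals of bounded length.* For $t\in\mathcal T$, let $z_1=M^{-(L-1)/2}t$ and $z_l=f_l(z_{l-1})$. The product of the $|f_l'(z_{l-1})|$ over $l\ge2$ is at least $c'M^{(L-1)/2}$, and each factor is at most $R$. So each factor is at least $c''\sqrt M$.

The squared RKHS norm on the line is a constant times the integral of the squared Fourier transform against $e^{\omega^2/2}$. Hence $\int(f_l')^2\le CM$. Also $|f_l''|\le C\sqrt M$. Every component of $\{|f_l'|>c''\sqrt M/2\}$ that meets $\{|f_l'|\ge c''\sqrt M\}$ therefore has length bounded below, and there are boundedly many such components.

On each of them $f_l$ is monotone, and taking preimages shrinks intervals by a factor $O(M^{-1/2})$. Start from $|z_L|\le C'$ and go backwards. We find that $z_1$ lies in boundedly many intervals of length $O(M^{-(L-1)/2})$, which proves the claim.

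*Step 3: linearization.* By Steps 1 and 2, there is $t_0\in\mathcal T$ with $|s^\flat(x_i)-t_0|\le C$ for a positive fraction of the indices. The sets on which a polynomial of degree at most $\kappa$ lies in an interval have VC dimension $O(D^\kappa)=o(N)$. Hence
$$\nu(|s^\flat-t_0|\le C)\ge c. \tag{12}$$

For a nonzero polynomial $u$ of degree at most $\kappa$ on the sphere, with $\kappa\ge1$,
$$\nu(|u|\le\epsilon\|u\|_2)\le C\epsilon^{1/\kappa}+C/(\epsilon^2D). \tag{13}$$
To see this, evaluate the harmonic extension of $u$ at $X\sim\mathcal N(0,I/D)$. Since $\mathbb E(|X|^j-1)^2=O(1/D)$, this value differs from $u(X/|X|)$ by $O(\|u\|_2^2/D)$ in mean square. Now apply the inequality of Carbery and Wright (2001): a Gaussian polynomial $Y$ of degree at most $\kappa$ has $\mathbb P(|Y|\le\epsilon(\mathbb EY^2)^{1/2})\le C\kappa\epsilon^{1/\kappa}$.

By (12) and (13), $\|s^\flat-t_0\|_2\le C$. For $\kappa=0$ this is immediate from (12). By hypercontractivity, $\|s^\flat-t_0\|_4\le C$ as well. Then (11) shows that $\hat f^\flat$ is within $O(M^{-1/2})$ in $L^2(\nu)$ of
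$$u=\Gamma(t_0)+\Gamma'(t_0)(s^\flat-t_0),$$
a polynomial of degree at most $\kappa$ with bounded $L^4$ norm. Both $[\hat f^\flat]$ and $\hat f$ are therefore within $o(1)$ of $u$.

Lemma 5, case (A), gives $\|f_*-u\|_2^2\le\|f_*-P_{\le\kappa}f_*\|_2^2+o(1)$. By Pythagoras' theorem, $\|u-P_{\le\kappa}f_*\|_2\to0$. ∎

## 7 The exact predictive mean

Now let the data be drawn from a DGP of any fixed depth at least two, with kernel $k$ in every layer, fixed finite widths and first width $r$. Then $g$ is random and independent of $h$, and $g(z)\sim\mathcal N(0,1)$ for every $z$. Let $m(x)=\mathbb E[f_*(x)\mid\text{data}]$ be the exact predictive mean. Define
$$f_\infty(x)=\mathbb E_\zeta\,g\Big(\sum_{j\le\kappa}\sqrt{\pi_j}\,Z_j(x)+\sqrt\tau\,\zeta\Big),\qquad\zeta\sim\mathcal N(0,I_r).$$
This is $f_{\mathcal A_\infty}$, where $\mathcal A_\infty$ consists of all indices involving only degrees $j\le\kappa$.

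**Theorem 3.** *For every non-integer $\gamma>0$, $\ \mathbb E\|m-f_\infty\|_2^2\to0$.*

*Proof.* Let $\tilde m(x)$ be the conditional mean of $f_*(x)$ given the data, $g$, $P_{\le\kappa}h$ and all the $h(x_i)$. Given these, $P_{>\kappa}h(x)$ is Gaussian with a mean $b(x)$ and covariance $(\tau_D-v(x))I_r$, where
$$\tau_D=\sum_{j>\kappa}\pi_{j,D},\qquad v(x)=k_>(x,X)K_>^{-1}k_>(X,x)\in[0,1],$$
and $X$ denotes the training inputs. Moreover $\mathbb E[|b(x)|^2\mid X]=r\,v(x)$. Since $\int|k_>(x,X)|^2d\nu\le N/d_{\kappa+1}\to0$, (2) gives $\mathbb E\int v\,d\nu\to0$.

For $x\sim\nu$, put
$$U=P_{\le\kappa}h(x)+b(x)+\sqrt{\tau_D-v(x)}\,\zeta,\qquad U'=\sum_{j\le\kappa}\sqrt{\pi_j}\,Z_j(x)+\sqrt\tau\,\zeta .$$
Each is a standard Gaussian vector, the pair is independent of $g$, and $\mathbb E|U-U'|^2\to0$. By Jensen's inequality, continuity of $g$ and uniform integrability,
$$\mathbb E\|\tilde m-f_\infty\|_2^2\le\mathbb E(g(U)-g(U'))^2\to0 .$$

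The function $m$ is the best approximation to $\tilde m$ that depends only on the data. It thus suffices to find estimators whose limiting mean squared distance to $f_\infty$ is arbitrarily small.

Take an auxiliary network of width $\kappa r+1$ and of depth so large that $\theta\ge\kappa$. Then $\gamma$ is regular and $\mathcal A_L=\mathcal A_\infty$. Choose $\hat F$ measurably from a countable dense set of networks, and clip $\hat f$ at a constant level $t$. Apply Theorem 1(b) given $g$ and $Z_0$, and use bounded convergence. The mean squared distance of this estimator to $f_\infty$ tends to $\mathbb E(|f_\infty(x)|-t)_+^2$. This quantity does not depend on $D$, and it vanishes as $t\to\infty$. ∎

**Corollary 1.** *Let the data come from a two-layer DGP, let $\gamma>1$ be a non-integer, and train a network of depth $L$ and width $H$.*

*(a) If $L\ge\gamma/(\gamma-\kappa)$ and $H\ge\kappa r+1$, then $\|[\hat f]-m\|_2\to0$.*

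*(b) If $L<\gamma/(\gamma-\kappa)$, then for every fixed $H$ we have $\|\hat f-m\|_2\ge\Delta-o(1)$. Here $\Delta$ depends on $g$ and $Z_0$ but not on $D$, and is almost surely positive.*

*Case (b) always applies when $L=2$. In particular, it applies to the MAP estimate of the model that generated the data.*

*Proof.* The condition in (a) says that $\theta\ge\kappa$, so (a) follows from Theorems 1(b) and 3.

If $\theta<\kappa$, let $\alpha$ consist of $p$ copies of $Z_{\kappa,1}$, where $p(\kappa-\theta)>\mu$. Then $\langle\hat f,\mathrm{He}_\alpha\rangle\to0$, whereas $\langle m,\mathrm{He}_\alpha\rangle\to c_\alpha$. Take $\Delta=|c_\alpha|$. Given $Z_0$, the coefficient $c_\alpha$ is the integral of $g$ against a nonzero finite signed measure. It is a nondegenerate Gaussian, because the spectral density of $k$ is positive.

Finally, $\gamma/(\gamma-\kappa)>2$, since $\gamma-\kappa<1\le\kappa$. ∎

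## 8 Learning curves

For data from a two-layer DGP, the limiting errors can be averaged over $g$ and $Z_0$ in closed form. Let $V$ be the negative binomial variable with $\mathbb Et^V=(3-2t)^{-r/2}$. Let $J_1,J_2,\dots$ be independent Poisson variables of mean one, independent of $V$.

**Lemma 7.** *The expectations of the limiting squared errors are*
$$\begin{aligned}
\text{kernel regression, and MAP with }H=1:&\quad\mathbb P\Big(\sum_{i\le V}J_i>\gamma\Big),\\
\text{clipped MAP under Theorem 1(b)}:&\quad\mathbb P\Big(\sum_{i\le V}\big(J_i-\tfrac{L-1}L\gamma\big)_+>\tfrac\gamma L\Big),\\
\text{predictive mean}:&\quad\mathbb P\Big(\max_{i\le V}J_i>\gamma\Big)=1-(1+2\tau)^{-r/2}.
\end{aligned}$$

*Proof.* Take two copies of $(Z_j(x))_j$ that share $Z_0$ and have correlation $t_j\in[0,1]$ in degree $j\ge1$. Let $U,U'$ be the corresponding sums $\sum_j\sqrt{\pi_j}Z_j(x)$. By Mehler's formula,
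$$\sum_\alpha\mathbb Ec_\alpha^2\prod_jt_j^{|\alpha_j|}=\mathbb E\,g(U)g(U')=\mathbb Ee^{-|U-U'|^2/2}=\Big(3-2\pi_0-2\sum_{j\ge1}\pi_jt_j\Big)^{-r/2}.$$
This is the joint generating function of the counts $\#\{i\le V:J_i=j\}$, $j\ge1$. Sum over the indices that each predictor omits. ∎

The table evaluates these formulas for $r=1$, with a target of unit variance.

| Range of $\gamma$ | NTK, and MAP with $H=1$ | MAP with $L=2$, $H\ge\kappa+1$ | Predictive mean |
|---|---|---|---|
| $(1,4/3)$ | 0.227 | 0.227 | 0.191 |
| $(4/3,3/2)$ | 0.227 | 0.201 | 0.191 |
| $(3/2,8/5)$ | 0.227 | 0.194 | 0.191 |
| $(2,8/3)$ | 0.147 | 0.094 | 0.072 |

In the last row, the predictive mean halves the error of kernel regression. The MAP estimate of the same width-one model gains nothing.

## 9 Related work

The questions studied here come from Lu and Shafto (2022). Bohn et al. (2019) proved a representer theorem for norm-penalized compositions of RKHS functions, which makes the problem finite-dimensional without identifying its solution. Posterior contraction for DGP priors was studied by Finocchio and Schmidt-Hieber (2023), and the inferiority of Gaussian priors on compositional targets by Giordano et al. (2022). Those results concern rates in fixed dimension. Pleiss and Cunningham (2021) showed that a DGP becomes a GP as its widths grow. The collapse in Theorem 2 occurs at the narrowest width, and affects the MAP estimate but not the posterior.

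The closest exact learning curve is the integer staircase of kernel regression (Ghorbani et al., 2021; Mei et al., 2022). Theorem 1 is its counterpart for global minimizers at every depth. Layerwise training and spectral methods for compositional targets were analyzed by Wang et al. (2023), Dandi et al. (2025) and Tabanelli et al. (2026). Those works study specific staged procedures, whereas we study the joint minimizer of the weight decay objective.

Ardeshir et al. (2023) showed that minimum-norm interpolation by shallow ReLU networks is statistically suboptimal for parities. Their comparison between the cost of memorizing and the cost of generalizing is the closest precedent for our mechanism. Parkinson et al. (2024) proved depth separations for norm-controlled learning. We are not aware of an earlier determination of the limiting predictor, or of the thresholds in (3), for a deep nonlinear network.

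Several tools are borrowed. The splitting of an interpolant into a predicting part and a memorizing part is standard (Bartlett et al., 2021). Bounding the norm by an explicit interpolant and then applying uniform convergence follows Koehler et al. (2021). Balancing norms across layers is familiar from deep linear networks (Dai et al., 2021). Lemma 3 combines the covering argument of Zhang (2002) with the layerwise argument of Bartlett et al. (2017). Inequality (10) is a weak form of the level-$k$ inequality (O'Donnell, 2014).

## 10 Conclusion

The MAP estimate of a DGP memorizes its data at cost $N^{1/L}$, and it learns those components of the target that the network can compute for less. This determines its limit, and places it between NTK regression and the predictive mean at an explicit exponent. Stacking GPs does improve on kernel regression, but a MAP estimate can show little or none of the improvement.

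The results concern global minimizers, so they do not say what gradient descent finds. They assume spherical inputs, fixed depth and widths, and unit hyperparameters. Three points are left open: the behavior exactly at the thresholds, the exact limit for widths $1<H\le\kappa r$, and whether the clipping in the $L^2$ statement of Theorem 1(b) can be removed.
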